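# Private Interpolation below the √d Barrier: The Limits of Quadratic Objective Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortild and Cartis proposed Quadratic Objective Perturbation (QOP) for private empirical risk minimization with $L$-smooth losses whose Hessians have rank at most $\rho$. One of its intended settings is interpolation, where the losses share a minimizer that is publicly known up to a distance $\eta$. With Wishart noise, its guarantee in dimension $d$ is no better than $L\eta^2d/\varepsilon$. We determine how far this can be lowered for quadratic losses: on large datasets, the optimal excess risk is of order $L\eta^2d^{1/3}\rho^{1/6}/\varepsilon$. Our upper and lower bounds match for every sample size, up to constants under concentrated privacy and up to $\sqrt{\ln(1/\delta)}$ under $(\varepsilon,\delta)$-privacy. For noiseless least squares with arbitrary bounded features, the dimension dependence is therefore $d^{1/3}$, below the classical $\sqrt d$. The rate is attained by linear objective perturbation with a very small clipping threshold. In contrast, no mechanism that sees the data only through the objective can improve on $\sqrt d$. This includes QOP with any noise distribution.

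**Keywords.** Differential Privacy, Objective Perturbation, Interpolation, Minimax Lower Bounds, Fingerprinting.

## 1. Introduction

In Empirical Risk Minimization (ERM), a dataset $\mathcal D=\{z_i\}_{1\le i\le n}$ defines the problem
$$\min_{\theta\in\mathbb R^d}\Big\{\mathcal J(\theta;\mathcal D)=\sum_{i=1}^n\ell(\theta;z_i)\Big\}.\tag{P}$$
All empirical risks in this paper are sums rather than averages. Under Differential Privacy (DP), the optimal excess risk for convex Lipschitz losses on the unit ball is $\sqrt d/\varepsilon$, up to logarithms [3]. We study how this changes under *interpolation*, that is, when one point $\theta_*$ minimizes all the losses at once.

**Quadratic Objective Perturbation.** Cortild and Cartis [9] privatize (P) by adding a random quadratic form to the objective. They assume that the losses are convex and $L$-smooth, that the Hessians have rank at most $\rho$, and that the gradients at a public point $\theta_c$ have diameter at most $\Delta_c$. One of their motivating examples is interpolation with $\|\theta_*-\theta_c\|\le\eta$, which gives $\Delta_c=2L\eta$. Their experiments use the squared loss.

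For quadratic losses in this setting, we show that the optimal excess risk is of order $L\eta^2\Psi$, where
$$\Psi=\min\Big\{n,\ \Big(\frac{n\rho}{\varepsilon^2}\Big)^{1/3},\ \frac{d^{1/3}\rho^{1/6}}{\varepsilon}\Big\}.\tag{1}$$
The Hessian rank enters [9] as a technical condition for controlling a determinant. By (1), it also governs what any private mechanism can achieve.

**Related Works.** Asi et al. [2] introduced private optimization under interpolation. They prove a lower bound of order $d/\varepsilon$ for pure DP, and obtain faster rates under quadratic growth. Without growth, their lower bound for $(\varepsilon,\delta)$-DP covers only $d=1$.

The closest rates are those of Arora et al. [1]. For least squares without interpolation, they show that privacy costs $\min\{n,(n/\varepsilon^2)^{1/3},\sqrt d/\varepsilon\}$ up to logarithms. Their hard datasets contain conflicting labels. For $\rho=1$, our results show that the first two terms survive interpolation, while the third drops to $d^{1/3}/\varepsilon$.

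Kaplan et al. [13] privately solve consistent linear systems, but count violated equations instead of squared error. Clipping is known to help in regression under distributional assumptions on the features [4, 20], and Chen et al. [8] show that the feature covariance alone does not determine the difficulty of private regression. We assume nothing about the features beyond a norm bound.

Our mechanism is not new. It combines Linear Objective Perturbation (LOP) [7, 14] with clipping, as in Redberg et al. [16]; see also [11, 17] for the connection with the Huber loss. What is new is its calibration and its utility analysis. Our lower bound builds on fingerprinting [6, 10], including the arcsine prior of Tardos [18].

**Contributions.**

1. We prove that every private mechanism has excess risk $\gtrsim L\eta^2\Psi$ on some interpolating dataset.
2. We show that clipped objective perturbation attains this rate.
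3. We prove that QOP cannot go below $L\eta^2\sqrt d/\varepsilon$, whatever its noise distribution.
4. We find the optimal rate under approximate interpolation, and show that the improvement fails for losses with flat minima.

**Structure.** Section 2 fixes the setting. Section 3 states the lower and upper bounds with proof ideas, and Section 4 compares them with QOP. The appendices contain the full proofs.

## 2. Assumptions and Preliminaries

### 2.1 Problem Assumptions

The following is in force throughout, except that Proposition 5 enlarges the family of losses.

**Assumption 1 (Problem Assumptions).** We have $n\ge2$, $d\ge36$, $1\le\rho\le d$ and $\varepsilon\in(0,1]$. There is no constraint and no regularizer. The dataspace and the loss are
$$\mathcal X=\{(A,y)\in\mathbb R^{\rho\times d}\times\mathbb R^\rho:\ \|A\|_{\rm op}\le1,\ \|y\|\le\eta\},\qquad \ell(\theta;A,y)=\frac L2\|A(\theta-\theta_c)-y\|^2 .$$

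These losses satisfy the assumptions of [9] with $\Delta_c=2L\eta$. Up to additive constants, they include every convex $L$-smooth quadratic of rank at most $\rho$ with a minimizer within distance $\eta$ of $\theta_c$. The case $\rho=1$ is least squares.

From now on we translate and rescale so that $\theta_c=0$ and $L=\eta=1$. Risks in the original units are obtained by multiplying by $L\eta^2$.

**Definition 1 (Worst-Case Risk).** For $\gamma\ge0$ and a mechanism $\mathcal M$, let
$$\mathcal R_\gamma(\mathcal M)=\sup\big\{\mathbb E\,\mathcal J(\mathcal M(\mathcal D);\mathcal D)-\mathcal J(\theta_*;\mathcal D):\ \mathcal D\in\mathcal X^n,\ \|\theta_*\|\le1,\ \mathcal J(\theta_*;\mathcal D)\le\gamma\big\}.$$
Exact interpolation is the case $\gamma=0$.

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we have not optimized. We write $\Pi_U$ for the orthogonal projection onto $U$. The *null point* is $(0,0)$. Datapoints with fewer than $\rho$ rows are padded with zero rows, and short datasets are padded with null points.

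### 2.2 Differential Privacy

Two datasets are adjacent if one is obtained from the other by replacing one datapoint. Let $P$ and $Q$ be the output laws on an arbitrary adjacent pair. A mechanism is $(\varepsilon,\delta)$-DP if $P(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$. It is $\frac{\varepsilon^2}2$-zero-concentrated DP (zCDP) if the Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\varepsilon^2/2$ for all $\alpha>1$ [5].

**Definition 2 (Private Mechanism).** A mechanism is *$\varepsilon$-private* if it is $\frac{\varepsilon^2}{2}$-zCDP, or if it is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/(400d)$.

Our lower bounds hold for both notions. Our upper bounds are proved for zCDP. By [5], $\frac{\varepsilon_0^2}2$-zCDP implies $\big(\frac{\varepsilon_0^2}{2}+\varepsilon_0\sqrt{2\ln(1/\delta)},\delta\big)$-DP. For $0<\delta\le1/e$, they therefore transfer to $(\varepsilon,\delta)$-DP on replacing $\varepsilon$ by $\varepsilon/(2\sqrt{\ln(1/\delta)})$.

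## 3. Private Interpolation: Lower and Upper Bounds

### 3.1 Lower Bound

**Theorem 1 (Lower Bound under Interpolation).** Every $\varepsilon$-private mechanism satisfies $\mathcal R_0(\mathcal M)\gtrsim\Psi$. This remains true if privacy is required only for adjacent datasets that are interpolated by a common point.

The second statement covers the formulation in [9], where an unknown $\theta_*$ interpolates the whole dataspace.

*Proof Idea.* The details are in Appendix B. Take $\varepsilon=1$ and $n$ large. The hard dataset has two parts.

1. There are $m$ *signal points* correlated with $\theta_*$. A private mechanism either pays order $m$ on them, or outputs a vector of norm $\gtrsim\sqrt d/m$. The labels are exact, so we obtain the fingerprinting identity from a reflection symmetry rather than from a likelihood.
2. There are *guard points*, which penalize a large norm. They have label zero and constrain about $d/4$ hidden directions orthogonal to $\theta_*$. Each direction has a random popularity and is guarded about $\sqrt\rho$ times on average. A second fingerprinting argument shows that the mechanism cannot steer its noise away from the popular directions.

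The risk is then at least of order $\min\{m,\ d\sqrt\rho/m^2\}$, and we choose $m\asymp d^{1/3}\rho^{1/6}$. ∎

### 3.2 Upper Bound

For a threshold $\zeta>0$, the Huber function on $\mathbb R^\rho$ is $h(t)=\frac12\|t\|^2$ if $\|t\|\le\zeta$, and $h(t)=\zeta\|t\|-\frac12\zeta^2$ otherwise.

> **Mechanism COP (Clipped Objective Perturbation)**
>
> **Require:** privacy parameter $\varepsilon$ and tolerance $\gamma\ge0$.
>
> 1. Set $\lambda=\gamma+6\sqrt\rho/\varepsilon$, $\ V=\min\{n\rho,d\lambda\}$, $\ s=(\varepsilon V)^{-1/3}$ and $\zeta=\varepsilon\lambda s/6$.
> 2. Draw $g\sim\mathcal N(0,s^2I)$.
> 3. **Release** $\theta_{\rm priv}=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^nh(A_i\theta-y_i)+\frac\lambda2\|\theta-g\|^2$.

For noiseless least squares on a large dataset, these choices give $\lambda=6/\varepsilon$ and $\zeta=s=(6d)^{-1/3}$. The threshold is thus far below the size of the labels. The output is not projected onto the unit ball.

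**Theorem 2 (Privacy and Utility of Mechanism COP).** Mechanism COP is $\frac{\varepsilon^2}2$-zCDP on all of $\mathcal X^n$. If $\mathcal J(\theta_*;\mathcal D)\le\gamma$ for some $\|\theta_*\|\le1$, then
$$\mathbb E\,\mathcal J(\theta_{\rm priv};\mathcal D)\le5\lambda+38\,(V/\varepsilon^2)^{1/3}.$$

*Proof Idea.* The details are in Appendices C and D. The expected Huber loss is of order $\lambda+Vs^2$, where the first term is bias and the second is noise. Converting Huber loss into squared loss can cost a factor $1/\zeta$. If both terms paid this factor, nothing better than $\sqrt d/\varepsilon$ would follow for large $n$.

Under interpolation, however, all losses are even about the same point. We use this to show that only the bias pays the factor. The risk is then of order $\lambda+\lambda/\zeta+Vs^2$, and $s$ balances the last two terms. ∎

**Corollary 3 (Minimax Rate).** The infimum of $\mathcal R_0$ over $\frac{\varepsilon^2}2$-zCDP mechanisms is of order $\Psi$. Over $(\varepsilon,\delta)$-DP mechanisms with $0<\delta\le\varepsilon/(400d)$, it is $\gtrsim\Psi$ and $\lesssim\Psi\sqrt{\ln(1/\delta)}$.

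*Proof.* Theorem 1 gives the lower bounds. If $n<\sqrt\rho/\varepsilon$, then $\Psi=n$, and releasing $0$ costs at most $n/2$. Otherwise apply Theorem 2 with $\gamma=0$, where $\lambda\le6\Psi$ and $(V/\varepsilon^2)^{1/3}\le2\Psi$. ∎

The upper bound extends in two ways.

- **Other losses.** Suppose each loss is $L$-smooth and its minimizers form an affine subspace $Z$ of codimension at most $\rho$. Then $\ell-\min\ell\le\frac L2\operatorname{dist}(\cdot,Z)^2$. Running COP on these quadratics, with a null point whenever $Z$ misses the unit ball, gives the same rate under interpolation. This covers smooth generalized linear losses whose link has a unique minimizer.
- **Population risk.** Suppose the data are i.i.d. with $A\theta_*=y$ almost surely and $\|\theta_*\|\le1$. Given $n-1$ samples, COP has expected population risk at most $2/n$ times the bound of Theorem 2 (Appendix D). For least squares this is $O(d^{1/3}/(n\varepsilon))$.

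### 3.3 Limits of the Improvement

The gain does not require exact interpolation. It fades gradually as $\gamma$ grows, and the classical rate returns at $\gamma=\sqrt d/\varepsilon$.

**Theorem 4 (Approximate Interpolation).** Let $n\ge d^{3/2}/\varepsilon$ and $0\le\gamma\le\sqrt d/\varepsilon$. Every $\varepsilon$-private mechanism satisfies
$$\mathcal R_\gamma(\mathcal M)\gtrsim\Big(\frac{d\,(\gamma+\sqrt\rho/\varepsilon)}{\varepsilon^2}\Big)^{1/3},$$
and Mechanism COP attains this bound up to a constant.

On the other hand, the gain does not extend to all losses allowed in [9].

**Proposition 5 (Flat Minima).** For all sufficiently large $d$, there is a family of convex, $C^2$, 1-smooth losses with $\rho=1$ and $\Delta_c\le2$ with the following property. For $n$ large enough, every $\varepsilon$-private mechanism has $\mathcal R_0(\mathcal M)\gtrsim\sqrt{d/\ln d}\,/\varepsilon$.

Both results are proved in Appendix E.

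## 4. Comparison to Quadratic Objective Perturbation

The risk bound of [9] contains the term $\frac{\mu\sigma^2}2\|\theta_{\rm exact}-\theta_c\|^2$, in the notation of that paper. Its privacy theorem requires $\sigma^2\ge2Lf(2)/\varepsilon$, and the Wishart constants satisfy $\mu>d$ and $f(2)\ge1$. At distance $\eta$, this term is therefore at least $L\eta^2d/\varepsilon$. We now bound what a sharper analysis or a better noise distribution could gain.

**Definition 3 (Aggregate Mechanism).** A mechanism is *aggregate* if the law of its output depends on $\mathcal D$ only through the function $\mathcal J(\cdot\,;\mathcal D)$.

QOP with an exact solve is aggregate for every data-independent noise law, and it remains so after adding any regularizer or constraint. Output perturbation, sufficient statistics perturbation, unclipped LOP and unclipped full-batch noisy gradient descent are also aggregate.

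**Theorem 6 (Lower Bound for Aggregate Mechanisms).** Let $n\ge d^{3/2}/\varepsilon$. Every aggregate mechanism that is $\varepsilon$-private on $\mathcal X^n$ satisfies $\mathcal R_0(\mathcal M)\gtrsim\sqrt d/\varepsilon$, even for $\rho=1$.

The proof is in Appendix E. Unlike Theorem 1, it uses privacy on datasets that do not interpolate. QOP provides this when calibrated with $\Delta_c=2L\eta$, and so does COP. The bound is tight up to logarithms, because noisy projected gradient descent attains it [1, 3].

*Table 1. Worst-case excess risk under interpolation for $n\ge d^{3/2}/\varepsilon$, in units of $L\eta^2/\varepsilon$ and ignoring logarithms.*

| Mechanism | Rank $\rho$ | Least squares |
|---|---|---|
| QOP, Wishart guarantee of [9] | at least $d$ | at least $d$ |
| QOP, any noise law | at least $\sqrt d$ | at least $\sqrt d$ |
| COP, and the minimax rate | $d^{1/3}\rho^{1/6}$ | $d^{1/3}$ |

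For $\rho=1$ and unit-norm features, COP is the mechanism that [9] uses as a baseline under the name LOP-Clip. With the threshold chosen as above, its worst-case risk is smaller than that of every version of QOP by a factor of order $d^{1/6}$, up to logarithms.

## 5. Conclusion

For interpolating quadratic losses, the factor $d$ in the guarantee of [9] can be lowered to $d^{1/3}\rho^{1/6}$ and no further. Changing the random curvature cannot take it below $\sqrt d$. To go further, a mechanism must treat the losses individually, and clipping suffices.

**Future Work.** The factor $\sqrt{\ln(1/\delta)}$ in Corollary 3 remains open, as does the optimal rate for low-rank losses under pure DP. It would also be useful to attain the rate without knowing $\eta$ and $\gamma$.

## Appendix A. Preliminary Results

We use the following standard facts.

- If $g\sim\mathcal N(0,s^2I)$ and $f$ is Lipschitz, then $\operatorname{Var}f(g)\le s^2\,\mathbb E\|\nabla f(g)\|^2$ (the Poincaré inequality). If $f$ is 1-Lipschitz, then also $\ln\mathbb Ee^{af(g)}\le a\,\mathbb Ef(g)+a^2s^2/2$. See [12].
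- The proximal map of a convex function is 1-Lipschitz.
- The Huber function is even, convex, 1-smooth and $\zeta$-Lipschitz, and $h(t)\le\frac12\|t\|^2$. Its gradient is cocoercive: $\langle\nabla h(a)-\nabla h(b),a-b\rangle\ge\|\nabla h(a)-\nabla h(b)\|^2$.

All our lower bounds use privacy only through the next lemma.

**Lemma 7 (Replication).** Let $\mathcal M$ be $\varepsilon$-private, let $k\le\min\{n,1/\varepsilon\}$ be a positive integer, and set $n'=\lfloor n/k\rfloor$. Let $\mathcal M'$ take $n'$ datapoints, repeat each $k$ times, and run $\mathcal M$. Then $\mathcal R_{k\gamma}(\mathcal M)\ge k\,\mathcal R_\gamma(\mathcal M')$. Moreover, if $\hat\theta$ and $\hat\theta'$ are the outputs of $\mathcal M'$ on adjacent datasets, every bounded measurable $T$ satisfies
$$\mathbb ET(\hat\theta)\le\mathbb ET(\hat\theta')+2\sqrt{\mathbb ET(\hat\theta')^2}+\frac{\mathbb E\|T\|_\infty}{200d}.\tag{2}$$
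Here $T$ and the two datasets may be random, provided they are independent of the mechanism's coins.

*Proof.* Replication multiplies the objective by $k$, which gives the first claim. By conditioning and Jensen's inequality, it suffices to prove (2) for fixed $T$ and fixed datasets. Let $P$ and $Q$ be the laws of $\hat\theta$ and $\hat\theta'$.

In the $(\varepsilon,\delta)$ case, group privacy shows that $\mathcal M'$ is $(1,\delta')$-DP with $\delta'\le(e-1)\delta/\varepsilon\le1/(200d)$. As measures, $|P-Q|\le(e-1)Q+(P-eQ)_+$, and the last term has mass at most $\delta'$. Integrating $|T|$ gives (2).

In the zCDP case, group privacy [5] shows that $\mathcal M'$ is $\frac{k^2\varepsilon^2}2$-zCDP. Hence $D_2(P\|Q)\le1$, so $\chi^2(P\|Q)\le e-1$. Now (2) follows from the Cauchy–Schwarz inequality. ∎

## Appendix B. Lower Bound Analysis - Proof of Theorem 1

Let $\hat\theta$ be the output of the mechanism $\mathcal M'$ from Lemma 7. Fix integers $1\le m\le\sqrt d$ and $0\le K\le d/4$, and draw a uniformly random orthonormal frame
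$$O=(\theta_*,u_1,\dots,u_m,v_1,\dots,v_K)\in\mathbb R^{d\times(1+m+K)}.$$

### B.1 Signal Points

The $i$-th signal point has the single row $x_i^T=(\theta_*+u_i)^T/\sqrt2$ and the label $1/\sqrt2$. The total loss of these points is
$$\mathcal J_{\rm sig}(\theta)=\frac14\sum_{i=1}^m\big(\langle\theta,\theta_*+u_i\rangle-1\big)^2,$$
which vanishes at $\theta_*$. The vector $w=\theta_*-\sum_iu_i$ is orthogonal to every $x_i$ and every $v_j$. Define the subspaces
$$X=\operatorname{span}(x_i)_i,\qquad\Sigma=X\oplus\mathbb Rw=\operatorname{span}(\theta_*,u_1,\dots,u_m),\qquad U=(\operatorname{range}O)^\perp,\qquad U'=U\oplus\mathbb Rw .$$
Thus $U'$ is the orthogonal complement of the $x_i$ and the $v_j$. Since $d\ge36$, we have $\dim U\ge\frac34d-1-\sqrt d\ge\frac d2+2$. Finally, set
$$\nu(\theta)=\|\Pi_{U'}\theta\|,\qquad B=\frac{\sqrt d}{400m}.$$

**Lemma 8 (Fitting the Signal Requires Noise).** Suppose the dataset consists of the signal points and of further points that depend only on $(v_j)_j$ and on randomness independent of $O$. Then
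$$\mathbb E\min\{\mathcal J_{\rm sig}(\hat\theta),d^2\}\ge\frac m4\Big(\mathbb P\big(\nu(\hat\theta)\le B\big)-\frac1{20}\Big).$$
In particular, either the left side is at least $m/80$, or $\mathbb P(\nu(\hat\theta)\le B)\le1/10$.

*Proof.* Let $\mathcal A=\{\theta:\|\Pi_U\theta\|\le B,\ \|\Pi_\Sigma\theta\|\le\sqrt d\}$ and $T_i(\theta)=\langle\theta,u_i\rangle\mathbf 1_{\mathcal A}(\theta)$.

**Part 1. Reflection.** Reflect every vector of the frame in the hyperplane $w^\perp$. Since $w=Oc$ for a fixed vector $c$, this replaces $O$ by $O(I-2cc^T/\|c\|^2)$, which has the same law. The dataset and $\mathcal A$ are unchanged, while $w$ changes sign. Therefore $\mathbb E[\langle\hat\theta,w\rangle\mathbf 1_{\mathcal A}(\hat\theta)]=0$, that is,
$$\mathbb E\big[\langle\hat\theta,\theta_*\rangle\mathbf 1_{\mathcal A}(\hat\theta)\big]=\sum_{i=1}^m\mathbb ET_i(\hat\theta).\tag{3}$$

**Part 2. Privacy.** Let $\hat\theta'$ be the output when the $i$-th signal point is replaced by the null point. Given $\hat\theta'$ and the other frame vectors, $u_i$ is uniform on the unit sphere of their orthogonal complement $U\oplus\mathbb Ru_i$. Changing the sign of $u_i$ preserves $\mathcal A$, so $\mathbb ET_i(\hat\theta')=0$.

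If $\hat\theta'$ is orthogonal to this complement, then $T_i(\hat\theta')=0$. Otherwise $\langle\hat\theta',u_i\rangle^2/\|\Pi_U\hat\theta'\|^2$ is distributed as a ratio of independent $\chi^2_1$ and $\chi^2_{\dim U}$ variables. Its mean is $1/(\dim U-2)\le2/d$. Hence $\mathbb ET_i(\hat\theta')^2\le2B^2/d$. Since $\|T_i\|_\infty\le\sqrt d$, inequality (2) gives
$$\sum_{i=1}^m\mathbb ET_i(\hat\theta)\le m\Big(\frac{3B}{\sqrt d}+\frac1{200\sqrt d}\Big)\le\frac1{80}.\tag{4}$$

**Part 3. Loss.** Let $t(\theta)=\langle\theta,\theta_*\rangle+\frac1m\sum_i\langle\theta,u_i\rangle$. By Jensen's inequality, $\mathcal J_{\rm sig}\ge\frac m4(1-t)^2\ge\frac m4(1-2t)$. On $\mathcal A$ we also have $\mathcal J_{\rm sig}\le\frac m4(\sqrt{2d}+1)^2\le d^2$.

Suppose next that $\nu(\theta)\le B$ and $\theta\notin\mathcal A$. Then $\|\Pi_\Sigma\theta\|>\sqrt d$, so $\|\Pi_X(\theta-\theta_*)\|\ge\sqrt d-B-1\ge\sqrt m$. The vectors $\theta_*+u_i$ have Gram matrix $I+\mathbf 1\mathbf 1^T\succeq I$, and therefore $\mathcal J_{\rm sig}(\theta)\ge m/4$. Together, these bounds give, for every $\theta$,
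$$\min\{\mathcal J_{\rm sig},d^2\}\ge\frac m4\big(\mathbf 1_{\{\nu\le B\}}-2t\,\mathbf 1_{\mathcal A}\big).$$
By (3) and (4), $\mathbb E[2t(\hat\theta)\mathbf 1_{\mathcal A}(\hat\theta)]=2(1+\frac1m)\sum_i\mathbb ET_i(\hat\theta)\le\frac1{20}$. ∎

### B.2 Guard Points

Let $r\le\rho$ be a positive integer dividing $K>0$, and set $N=\lceil\sqrt r/100\rceil$. Split the indices $1,\dots,K$ into blocks of size $r$, and assign $N$ guards to each block.

Independently for each $j$, draw $\omega_j$ uniformly from $[0,\pi/2]$ and set $p_j=\sin^2\omega_j$. For each guard $a$ and each $j$ in its block, independently draw $\beta_{aj}\sim\operatorname{Bernoulli}(p_j)$. Guard $a$ is the datapoint with rows $\beta_{aj}v_j^T$ and label $0$. It belongs to $\mathcal X$ and is interpolated by $\theta_*$.

We record whether $\theta$ avoids the direction $v_j$ by
$$\psi_j(\theta)=\mathbf 1\Big\{|\langle\theta,v_j\rangle|<\frac{\nu(\theta)}{400\sqrt d}\Big\}.$$

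**Lemma 9 (The Noise Cannot Avoid the Guards).** For the dataset of signal and guard points, $\sum_{j=1}^K\mathbb E\psi_j(\hat\theta)\le K/5$.

*Proof.* **Part 1. An absent direction.** Suppose the construction is modified so that $v_j$ never appears in the dataset, and let $\hat\theta'$ be the output. Condition on $\hat\theta'$, the $x_i$ and the other $v_{j'}$. By rotation invariance, $v_j$ is then uniform on the unit sphere of $U'\oplus\mathbb Rv_j$. With $Z$ a standard Gaussian independent of $\chi_{\dim U'}$, we get
$$\mathbb E\psi_j(\hat\theta')\le\mathbb P\Big(|Z|<\frac{\chi_{\dim U'}}{400\sqrt d}\Big)\le\frac1{400},\tag{5}$$
because $|Z|$ has density at most $1$ and $\mathbb E\chi_{\dim U'}\le\sqrt d$.

If $N=1$, replace the only guard in the block of $j$ by the null point. Then (2) and (5) give $\mathbb E\psi_j(\hat\theta)\le\frac1{400}+\frac1{10}+\frac1{200d}\le\frac15$. From now on let $N\ge2$, so that $N\le\sqrt r/50$.

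**Part 2. Fingerprinting identity.** Let $\Gamma_j(\omega)=\mathbb E[\psi_j(\hat\theta)\mid\omega_j=\omega]$. This is a polynomial in $\sin^2\omega$, and $\Gamma_j(0)\le1/400$ by (5). Set $\sigma_{aj}=(\beta_{aj}-p_j)/\sqrt{p_j(1-p_j)}$. Differentiating the Bernoulli likelihood and using $dp_j/d\omega_j=2\sqrt{p_j(1-p_j)}$ gives
$$\Gamma_j'(\omega)=2\,\mathbb E\Big[\psi_j(\hat\theta)\sum_a\sigma_{aj}\ \Big|\ \omega_j=\omega\Big].$$
Integrating by parts,
$$\mathbb E\psi_j(\hat\theta)=\Gamma_j(0)+\frac2\pi\int_0^{\pi/2}\Big(\frac\pi2-\omega\Big)\Gamma_j'(\omega)\,d\omega=\Gamma_j(0)+\mathbb E\Big[(\pi-2\omega_j)\psi_j(\hat\theta)\sum_a\sigma_{aj}\Big].$$
Summing over the indices $j$ of one block yields
$$\sum_j\mathbb E\psi_j(\hat\theta)\le\frac r{400}+\sum_{a=1}^N\mathbb ET_a(\hat\theta),\qquad T_a(\theta)=\sum_j(\pi-2\omega_j)\,\psi_j(\theta)\,\sigma_{aj}.$$

**Part 3. Privacy.** Let $\hat\theta'$ be the output when guard $a$ is replaced by the null point. Given $O$, $(\omega_j)_j$ and $\hat\theta'$, the variables $(\sigma_{aj})_j$ are independent with mean $0$ and variance $1$. Hence $\mathbb ET_a(\hat\theta')=0$ and $\mathbb ET_a(\hat\theta')^2\le\pi^2r$. Also $\mathbb E\|T_a\|_\infty\le\pi r$. By (2), $\mathbb ET_a(\hat\theta)\le7\sqrt r$. Each block thus contributes at most $r/400+7N\sqrt r\le r/5$. ∎

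### B.3 Completion of the Proof

The guards have total loss $\frac12\sum_jn_j\langle\theta,v_j\rangle^2$, where $n_j=\sum_a\beta_{aj}\le N$ and $\mathbb En_j=N/2$. If $\mathbb P(\nu(\hat\theta)\le B)\le1/10$, Lemma 9 shows that their expected loss is at least
$$\frac{B^2}{2\cdot400^2\,d}\sum_j\mathbb E\big[n_j(1-\psi_j(\hat\theta))\mathbf 1_{\{\nu(\hat\theta)>B\}}\big]\ge\frac{B^2KN}{2\cdot400^2\,d}\Big(\frac12-\frac15-\frac1{10}\Big)\gtrsim\frac{KN}{m^2}.$$
Combining this with Lemma 8,
$$\mathcal R_0(\mathcal M')\gtrsim\min\{m,\ KN/m^2\}.\tag{6}$$

Take $k=\min\{\lfloor n/2\rfloor,\lfloor1/\varepsilon\rfloor\}$, so that $n'\ge2$. Let $\Psi'=\min\{n',(n'\rho)^{1/3},d^{1/3}\rho^{1/6}\}$, which lies in $[1,\sqrt d]$, and choose
$$r=\min\Big\{\rho,\Big\lfloor\frac d4\Big\rfloor,n'^2\Big\},\qquad K=r\min\Big\{\Big\lfloor\frac{n'}{2N}\Big\rfloor,\Big\lfloor\frac d{4r}\Big\rfloor\Big\},\qquad m=\max\Big\{1,\Big\lfloor\frac{\Psi'}2\Big\rfloor\Big\}.$$
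Both floors in $K$ are at least $1$. There are at most $n'/2$ guards and at most $n'/2$ signal points. Moreover, $m\asymp\Psi'$ and
$$KN\gtrsim\min\{n'r,\ d\sqrt r\}\gtrsim\min\{n'\rho,\ n'^3,\ d\sqrt\rho,\ dn'\}=\Psi'^3.$$
So (6) and Lemma 7 give $\mathcal R_0(\mathcal M)\gtrsim k\Psi'$. If $k=\lfloor n/2\rfloor$, then $k\Psi'\gtrsim n\ge\Psi$. Otherwise $k\asymp1/\varepsilon$ and $n'\asymp n\varepsilon$, so $k\Psi'\asymp\Psi$.

Privacy was used only to replace datapoints by null points, and such replacements preserve interpolation by $\theta_*$. This proves the second statement of the theorem. ∎

## Appendix C. Privacy Analysis - Proof of Theorem 2

We bound exponential moments through a Gaussian change of variables, a technique taken from [15, 19].

Write $f_z(\theta)=h(A\theta-y)$, $F=\sum_if_{z_i}$ and $\kappa=\varepsilon/6$. The parameters satisfy $\zeta=\kappa\lambda s$, $\sqrt\rho\le\kappa\lambda$ and $\lambda\ge6$. The map $G=\mathrm{Id}+\nabla F/\lambda$ is a bi-Lipschitz bijection with 1-Lipschitz inverse, and $\theta_{\rm priv}=G^{-1}(g)$.

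Replace one datapoint $z$ by $z'$, and set $\phi=\lambda^{-1}\nabla(f_{z'}-f_z)\circ G^{-1}$. This map has three properties:

- It satisfies $\|\phi\|\le2\kappa s$.
- It takes values in a fixed subspace $E$ of dimension at most $2\rho$.
- It is $1/\lambda$-Lipschitz, since the Hessian of $f_{z'}-f_z$ lies between $-I$ and $I$ almost everywhere.

Applying the bijection $G$ to both outputs preserves their Rényi divergence. It turns their laws into $P=\mathcal N(0,s^2I)$ and the law $Q$ of $(\mathrm{Id}+\phi)^{-1}(g)$. For $|t|\le\lambda/2$, define almost everywhere
$$\Lambda_t(x)=-\frac{t\langle x,\phi(x)\rangle}{s^2}-\frac{t^2\|\phi(x)\|^2}{2s^2}+\ln\det\big(I+tD\phi(x)\big).$$
The map $\mathrm{Id}+t\phi$ is a bi-Lipschitz bijection. A change of variables therefore gives $\mathbb E_Pe^{\Lambda_t}=1$ and $dQ/dP=e^{\Lambda_1}$. We must bound $D_{1+t}(P\|Q)=t^{-1}\ln\mathbb E_Pe^{-t\Lambda_1}$ for all $t>0$.

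**Part 1. The range $t\le\lambda/2$.** For $|t|\le\lambda/2$, the matrix $(I+tD\phi)^{-1}D\phi$ has rank at most $2\rho$ and norm at most $2/\lambda$. Hence
$$|\partial_t^2\Lambda_t|\le\frac{\|\phi\|^2}{s^2}+\Big|\operatorname{tr}\big[((I+tD\phi)^{-1}D\phi)^2\big]\Big|\le4\kappa^2+\frac{8\rho}{\lambda^2}\le12\kappa^2.$$
Since $\Lambda_0=0$, Taylor expansion at $0$ gives $\Lambda_{-t}+t\Lambda_1\ge-6\kappa^2t(1+t)$. Using $\mathbb E_Pe^{\Lambda_{-t}}=1$, we obtain $D_{1+t}(P\|Q)\le6\kappa^2(1+t)$.

**Part 2. The range $t>\lambda/2$.** Since $\det(I+D\phi)\ge(1-1/\lambda)^{2\rho}$, we have
$$-\Lambda_1(x)\le2\kappa\|\Pi_Ex\|/s+2\kappa^2+4\rho/\lambda.$$
Gaussian concentration and $\sqrt\rho\le\kappa\lambda\le2\kappa t$ then give
$$D_{1+t}(P\|Q)\le2\kappa\sqrt{2\rho}+2t\kappa^2+2\kappa^2+\frac{4\rho}\lambda\le16\kappa^2(1+t).$$

In both ranges the bound is at most $(1+t)\varepsilon^2/2$, so the mechanism is $\frac{\varepsilon^2}2$-zCDP. ∎

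## Appendix D. Utility Analysis - Proof of Theorem 2

Let $\xi_i=A_i\theta_*-y_i$, so that $\frac12\sum_i\|\xi_i\|^2\le\gamma\le\lambda$. Let $R_i=A_i\theta_{\rm priv}-y_i$ and $b_i=\mathbb ER_i$. Then
$$\mathbb E\,\mathcal J(\theta_{\rm priv};\mathcal D)=\frac12\sum_i\|b_i\|^2+\frac12\sum_i\mathbb E\|R_i-b_i\|^2.\tag{7}$$
We will use repeatedly that $\rho s^2\le\zeta^2$.

For $\mathcal I\subset[n]$ and $t\in\mathbb R$, define
$$\Phi_{\mathcal I}(e;g,t)=\sum_{i\in\mathcal I}h(A_ie+t\xi_i)+\frac\lambda2\|e+t\theta_*-g\|^2,\qquad M_{\mathcal I}(t)=\mathbb E\min_e\Phi_{\mathcal I}(e;g,t).$$
The minimizer of $\Phi_{[n]}(\cdot\,;g,1)$ is $\theta_{\rm priv}-\theta_*$. Let $e_{\mathcal I}(g)$ minimize $\Phi_{\mathcal I}(\cdot\,;g,0)$. This is the proximal map of an even convex function, so it is odd and 1-Lipschitz.

**Lemma 10 (Symmetry Bound).** For every fixed $S\subset[n]$,
$$\mathbb E\sum_{i\in S}h(R_i)\le\frac32\lambda+\frac12|S|\rho s^2 .$$

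*Proof.* Let $\mathcal I=[n]\setminus S$. The function $M_{\mathcal I}$ is convex, because $\Phi_{\mathcal I}$ is jointly convex in $(e,t)$. It is even, because $\Phi_{\mathcal I}(-e;-g,-t)=\Phi_{\mathcal I}(e;g,t)$ and $g$ is symmetric. Thus $M_{\mathcal I}(0)\le M_{\mathcal I}(1)$, and
$$\mathbb E\sum_{i\in S}h(R_i)+M_{\mathcal I}(0)\le M_{[n]}(1)\le\mathbb E\,\Phi_{[n]}(e_{\mathcal I}(g);g,1).$$
On the right, expand the square and use
$$h(A_ie_{\mathcal I}+\xi_i)\le h(A_ie_{\mathcal I})+\langle\nabla h(A_ie_{\mathcal I}),\xi_i\rangle+\tfrac12\|\xi_i\|^2.$$
All cross terms are odd in $g$, so they have mean zero. The right side is therefore at most
$$M_{\mathcal I}(0)+\mathbb E\sum_{i\in S}h(A_ie_{\mathcal I})+\gamma+\frac\lambda2.$$
Each of the $\rho$ coordinates of $A_ie_{\mathcal I}(g)$ is centered and 1-Lipschitz. The Poincaré inequality gives $\mathbb Eh(A_ie_{\mathcal I})\le\rho s^2/2$, which proves the lemma. ∎

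**Part 1. Huber loss.** Let $\bar F=\mathbb EF(\theta_{\rm priv})$. Comparing the perturbed objective at $\theta_{\rm priv}$ and at $\theta_*$ gives $\bar F\le\gamma+\frac\lambda2(1+ds^2)$. Together with Lemma 10 for $S=[n]$, this yields
$$\bar F\le\tfrac32\lambda+\tfrac12Vs^2.\tag{8}$$

**Part 2. Variance.** The function $F$ is $C^2$ outside a closed null set, and $g\mapsto\theta_{\rm priv}$ is bi-Lipschitz. Its Jacobian is thus almost surely $Y=\lambda(\lambda I+H)^{-1}$, where $H=\nabla^2F(\theta_{\rm priv})$. By the Poincaré inequality,
$$\sum_i\mathbb E\|R_i-b_i\|^2\le s^2\,\mathbb E\sum_i\|A_iY\|_F^2 .$$
Each term $\|A_iY\|_F^2$ is at most $\rho$, so their sum is at most $n\rho$.

For a second bound, note that $H\succeq\sum_{i:\|R_i\|<\zeta}A_i^TA_i$. The indices with $\|R_i\|<\zeta$ therefore contribute at most $\operatorname{tr}(YHY)\le d\lambda/4$. There are at most $2F(\theta_{\rm priv})/\zeta^2$ other indices. Taking the better of the two bounds,
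$$\sum_i\mathbb E\|R_i-b_i\|^2\le Vs^2+2\bar F.\tag{9}$$

**Part 3. Each bias is bounded.** Let $\Delta=\theta_{\rm priv}-\theta_*-e_{[n]}(g)$ and $q_i=\nabla h(R_i)-\nabla h(A_ie_{[n]})$. Subtracting the optimality conditions at $t=1$ and $t=0$ gives
$$\sum_iA_i^Tq_i+\lambda(\Delta+\theta_*)=0.$$
By cocoercivity, $\langle q_i,A_i\Delta\rangle\ge\|q_i\|^2-\langle q_i,\xi_i\rangle\ge-\|\xi_i\|^2/4$. Taking the inner product of the last display with $\Delta$ gives $\|\Delta\|^2-\|\Delta\|\le\gamma/(2\lambda)\le1/2$, so $\|\Delta\|\le2$. Since $\mathbb Ee_{[n]}=0$, we get $\|\mathbb E\theta_{\rm priv}\|\le3$, and hence $\|b_i\|\le4$.

**Part 4. Total bias.** Let $S=\{i:\|b_i\|>2\zeta\}$, which is a deterministic set. For $i\in S$, Jensen's inequality gives
$$\mathbb Eh(R_i)-\tfrac12\rho s^2\ge\zeta\|b_i\|-\zeta^2\ge\tfrac12\zeta\|b_i\|.$$
Lemma 10 then implies $\sum_{i\in S}\|b_i\|\le3\lambda/\zeta$. For $i\notin S$, we have $\frac12\|b_i\|^2\le2h(b_i)\le2\,\mathbb Eh(R_i)$. Using Part 3 on $S$,
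$$\frac12\sum_i\|b_i\|^2\le\frac{6\lambda}\zeta+2\bar F.\tag{10}$$

Substituting (8), (9) and (10) into (7), we conclude that
$$\mathbb E\,\mathcal J(\theta_{\rm priv};\mathcal D)\le\frac92\lambda+\frac{36}{\varepsilon s}+2Vs^2\le5\lambda+38\Big(\frac V{\varepsilon^2}\Big)^{1/3}.\qquad∎$$

**Population risk.** Replace $z_i$ by the null point and keep the same $g$. By strong convexity, the minimizer moves by at most $\|\nabla f_{z_i}(\theta_{\rm priv})\|/\lambda\le\|R_i\|/\lambda$. Its loss on $z_i$ is therefore at most $(1+1/\lambda)^2\ell(\theta_{\rm priv};z_i)\le2\ell(\theta_{\rm priv};z_i)$. For i.i.d. data, the new minimizer is independent of $z_i$. Taking expectations and averaging over $i$ proves the claim in Section 3.2.

## Appendix E. Remaining Proofs

Throughout, we apply Lemma 7 with $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and $\mathbf e_j$ denotes the $j$-th coordinate vector. If $n\ge d^{3/2}/\varepsilon$, then $n'\ge\lfloor d^{3/2}\rfloor$ and $\Psi=d^{1/3}\rho^{1/6}/\varepsilon$.

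**Proof of Theorem 4.** Here $\lambda\le7\sqrt d/\varepsilon$, so $\lambda\lesssim(d\lambda/\varepsilon^2)^{1/3}$. The upper bound then follows from Theorem 2.

For the lower bound, Theorem 1 gives $\mathcal R_\gamma\ge\mathcal R_0\gtrsim\Psi$. It remains to show that $\mathcal R_\gamma\gtrsim(d\gamma/\varepsilon^2)^{1/3}$. Let $N=\lfloor c_1\gamma\varepsilon\rfloor$, where $c_1\le1/2$ is a constant fixed below. If $N=0$, then $\gamma\lesssim1/\varepsilon$ and the bound $\Psi$ suffices.

Otherwise, use the signal points with $K=0$ and $m=\lfloor(Nd)^{1/3}\rfloor\le\sqrt d$, and add $N$ copies of each point $(\mathbf e_j^T,0)$. This requires $Nd+m\le n'$ datapoints. The objective is $\mathcal J_{\rm sig}(\theta)+\frac N2\|\theta\|^2$, whose value at $\theta_*$ is $N/2\le\gamma/k$. By Lemma 8,
$$\mathbb E\,\mathcal J(\hat\theta)\ge\min\Big\{\frac m{80},\ \frac9{20}NB^2\Big\}\ge c_2(Nd)^{1/3}$$
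for an absolute constant $c_2>0$. Choose $c_1\le c_2^{3/2}$. Then $N\le c_1\sqrt d$ implies $N\le c_2(Nd)^{1/3}$, so the excess risk is at least $\frac{c_2}2(Nd)^{1/3}$. Multiplying by $k$ completes the proof. ∎

**Proof of Proposition 5.** Let $t=4\sqrt{\ln d/d}$. Let $\varphi\colon\mathbb R\to\mathbb R_+$ be even, convex, $C^2$ and 1-smooth, and vanish exactly on $[-t,t]$. Add the $d$ losses $\theta\mapsto\varphi(\theta_j)$ to the least squares family. Lemma 7 applies unchanged.

Use the signal points with $K=0$ and $m=\lfloor1/(800t)\rfloor$, so that $B\ge2t\sqrt d$. Add $\lceil m/\varphi(2t)\rceil$ copies of each new loss. If $\nu(\theta)>B$, then $\|\theta\|_\infty>2t$, and so $\mathcal J(\theta)\ge m$. In either case of Lemma 8, we thus have $\mathbb E\min\{\mathcal J(\hat\theta),d^2\}\ge m/80$.

The dataset is interpolated by $\theta_*$ unless $\|\theta_*\|_\infty>t$. By the standard spherical cap bound, this event has probability at most $2de^{-dt^2/2}=2d^{-7}$. Discarding it loses at most $2d^{-5}$ in the expectation. Hence $\mathcal R_0(\mathcal M)\gtrsim km\gtrsim\sqrt{d/\ln d}\,/\varepsilon$. ∎

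**Proof of Theorem 6.** If $\mathcal M$ is aggregate, so is $\mathcal M'$. Let $N=\lfloor\sqrt d\rfloor$ and $\alpha=1/(2\sqrt d)$. For $\vartheta\in\{\pm\alpha\}^d$, let $\mathcal D_\vartheta$ contain $N$ copies of $(\mathbf e_j^T,\vartheta_j)$ for each $j$. Its objective is $\frac N2\|\theta-\vartheta\|^2$, and $\|\vartheta\|=1/2$.

Let $\vartheta$ and $\vartheta'$ differ only in that $\vartheta_j=\alpha$ and $\vartheta'_j=-\alpha$. In $\mathcal D_\vartheta$, change one label attached to $\mathbf e_j$ to $-(N-1)\alpha$. In $\mathcal D_{\vartheta'}$, change one such label to $(N-1)\alpha$. Both new labels lie in $[-1,1]$.

In the two modified datasets, the labels attached to $\mathbf e_j$ sum to zero and have the same sum of squares. These datasets therefore have the same objective, and hence the same output law $Q$.

Let $p=\mathbb P(\mathcal M'(\mathcal D_\vartheta)_j\le0)$ and $p'=\mathbb P(\mathcal M'(\mathcal D_{\vartheta'})_j>0)$. Applying (2) twice,
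$$1=Q(\theta_j\le0)+Q(\theta_j>0)\le3\sqrt p+3\sqrt{p'}+\frac1{100d},$$
which implies $p+p'\ge1/20$. For uniformly random $\vartheta$, it follows that $\mathbb E(\hat\theta_j-\vartheta_j)^2\ge\alpha^2/40$ for every $j$. Thus $\mathcal R_0(\mathcal M')\ge N/320$, and $\mathcal R_0(\mathcal M)\gtrsim\sqrt d/\varepsilon$. ∎
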